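# ONLINE NETWORK REINFORCEMENT IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a positive integer $k$, and let $m$ capacitated edges be inserted, one at a time, into a graph with at most $m$ vertices. We maintain an exact optimal partition for the attack problem, and we decide on arrival how much of each edge enters a maximum union of $k$ forests. If $k$ and the capacities are integers bounded by a polynomial in $m$, the algorithm is deterministic and takes total time $m^{1+o(1)}$, with no further dependence on these numbers. In particular it detects the first insertion after which the network has strength $k$, and it solves the minimum cost reinforcement problem within the same bound. Under the online matrix-vector conjecture, no such bound is possible when deletions are also allowed.

## 1. Introduction

Let $G=(V,E)$ be a loopless graph with $n$ vertices and integer capacities $u(e)\ge 0$, and let $k$ be a positive integer. For a partition $\{S_1,\dots,S_p\}$ of $V$, write $\delta(S_1,\dots,S_p)$ for the set of edges joining different parts. The *attack problem* of [Cunningham, 1985] is

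$$\min\ u\big(\delta(S_1,\dots,S_p)\big)-k(p-1), \tag{1}$$

over all partitions. The network has *strength* at least $k$ when this minimum is zero. By [Tutte, 1961] and [Nash-Williams, 1961], this means that there are $k$ spanning trees using each edge $e$ at most $u(e)$ times. The *reinforcement problem* is to minimize a nonnegative linear cost subject to

$$x\big(\delta(S_1,\dots,S_p)\big)\ge k(p-1)\ \text{ for all partitions},\qquad 0\le x\le u. \tag{2}$$

The algorithm of [Barahona, 2006] adds the edges in order of cost, and repairs an optimal solution of (1) after each addition. Its core is therefore an online problem: keep (1) solved while the network grows. The whole sequence is handled there in $O(n^4)$ time, the cost of $n$ preflow computations. A different reinforcement algorithm of the same complexity appears in [Gabow, 1998]. For unit capacities, edges can be processed online in $O(k^2n^2)$ time [Roskind and Tarjan, 1985]; see also the pebble games of [Lee and Streinu, 2008]. For arbitrary $k$ and capacities we know of no subquadratic exact online bound.

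The static problems have recently become much faster, following [Cen et al., 2025] and [Arkhipov and Kolmogorov, 2026]. Almost linear algorithms are now known for directed minimum cut and arboricity [Fleischmann et al., 2026a], and for the cut hierarchy and the strength [Chandrasekaran and Sagar, 2026]. For unit capacities, a minimum cost packing of $k$ spanning trees can be found in randomized almost linear time; see [Fleischmann et al., 2026b] and the concurrent work cited there. These algorithms need the entire graph in advance. An incremental algorithm for the related directed cut problem is given in [Saranurak et al., 2026].

Here we show that the online problem is also solvable in almost linear time. Assume that $k$ and a bound $m\ge n$ on the number of insertions are given, and that $k$ and the capacities are at most $m^{O(1)}$. After every insertion our algorithm provides

- the optimal value of (1), and its coarsest optimal partition;
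- an irrevocable integer $x(e)\le u(e)$ for the new edge, such that $x$ is always a maximum union of $k$ forests.

It is deterministic and takes $m^{1+o(1)}$ time in total (Theorem 15). It produces the vector $x$ but not the individual forests.

The approach is as follows. We must notice the exact moment at which some set $S$ satisfies $x(E[S])=k(|S|-1)$. If a vertex of $S$ is known, this is a minimum cut problem, and the earlier algorithms solve one such problem per vertex. We confine these problems to clusters with little overlap. For that we set aside a small set of *hubs*, and treat the sets that contain a hub at the next level. Two facts make this work. Suitable hubs always exist and can be found quickly. Moreover a hub never loses its usefulness when edges arrive, so hubs need to be chosen only a few times.

Several ingredients are borrowed. Separating vertices by their membership in a few cuts is in the spirit of [Bernstein and Chechik, 2018] and [Li and Panigrahi, 2020], and the set system we use is from [Kautz and Singleton, 1964]. Section 4 follows the interior point framework of [Chen et al., 2022] and [van den Brand et al., 2023b], with an accounting by densities related to [Bernstein et al., 2019]. Section 5 uses directed cut-matching games [Louis, 2010], [Bernstein et al., 2020], and expander hierarchies with shortcut stars [Bernstein et al., 2025]. Such hierarchies were applied to rooted connectivity in [Jiang et al., 2026].

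Section 2 studies tight sets and states two subroutines. Section 3 gives the algorithm. The subroutines are developed in Sections 4 and 5, and Section 6 contains the complexity analysis.

We use $E[S]$ for the set of edges with both ends in $S$. The *volume* $\operatorname{vol}(v)$ is one plus the current number of edges of $G$ at $v$. Vectors are extended to sets by summation. Logarithms are binary, $m$ is assumed large, and

$$B=2^{\lceil\sqrt{\log m}\,\rceil}.$$

Maximum flows are computed with the deterministic almost linear algorithm of [van den Brand et al., 2023a].

## 2. Tight sets

### 2.1. Optimal partitions

For $x\ge0$ define the submodular function

$$f(S)=k|S|-x(E[S]).$$

We call $x$ *independent* if $x\le u$ and $f(S)\ge k$ for all nonempty $S$. A set with $f(S)=k$ is *tight*. The independent vectors form a polymatroid, whose integer points are the unions of $k$ forests.

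**Lemma 1.** *If $x$ is independent, the maximal tight sets form a partition $\Phi$ of $V$. Suppose also that every edge with $x(e)<u(e)$ lies inside a tight set. Then $\Phi$ solves (1), the optimal value is $x(E)-k(n-1)$, and every optimal partition refines $\Phi$.*

*Proof.* Singletons are tight. If two tight sets intersect, then $f(S\cup T)\le 2k-f(S\cap T)\le k$, so their union is tight. For any partition,

$$u\big(\delta(S_1,\dots,S_p)\big)\ge x(E)-\sum_i x(E[S_i])\ge x(E)-k(n-p).$$

Equality holds exactly when all parts are tight and $x=u$ on the edges between them. This is the case for $\Phi$. □

We shall give each arriving edge the largest value $x(e)$ that keeps $x$ independent. This value is an integer. Tight sets stay tight, so the hypothesis of Lemma 1 holds after every insertion.

### 2.2. Closures

Let $x$ be independent and $A\subseteq W\subseteq V$. The *closure of $A$ in $W$* is the largest minimizer of

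$$g(X)=f(X)-k|X\cap A|,\qquad X\subseteq W.$$

**Lemma 2.** *The closure $D$ has the following properties.*

a) *$A\subseteq D$ and $f(D)\le k|A|$. In particular $D$ is tight if $|A|=1$.*

b) *A tight set $S\subseteq W$ that meets $D$ is contained in $D$.*

c) *$D$ does not shrink when $x$, $A$ or $W$ grows.*

*Proof.* Adding an element of $A$ to a set does not increase $g$, and $g(D)\le g(\emptyset)=0$. This gives a).

For b), we have $f(D\cup S)\le f(D)+f(S)-f(D\cap S)\le f(D)$. Hence $D\cup S$ is also a minimizer.

For c), let $g'$ and $D'$ be the new function and the new closure. Since $g'-g$ is nonincreasing,

$$g'(D\cup D')-g'(D')\le g(D\cup D')-g(D')\le g(D)-g(D\cap D')\le0.$$

Thus $D\subseteq D'$. □

The next lemma is proved in Section 4. It lets us increase a weight in large steps without overshooting a change of the closure.

**Lemma 3.** *There is a deterministic structure that maintains the closure $D$ explicitly while $W$ and $A$ grow, edges of weight zero are added, and weights are raised as follows. For an edge $e$ it provides a positive integer $\operatorname{step}(e)$, such that raising $x(e)$ by less than $\operatorname{step}(e)$ leaves $D$ unchanged. If $e\subseteq D$ then $\operatorname{step}(e)=\infty$. Each raise must be an integer at most $\operatorname{step}(e)$, and it is called full if equality holds.*

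*If $\operatorname{vol}(W)\le\mu$ at the end, there are at most $\mu\,m^{o(1)}$ full raises. The total time is $(\mu+b)\,m^{o(1)}$, where $b$ is the number of other raises.*

When a vertex is added to $W$, the existing weights of its edges are loaded by repeated raises. At most one raise per edge is not full.

### 2.3. Hubs

Lemma 2 bounds $f(D)$, but we need to bound $\operatorname{vol}(D)$. For $\theta>0$ and $H\subseteq W$, define the *deficiency*

$$\operatorname{def}(H)=\max\{\theta\operatorname{vol}(X)-f(X)\ :\ X\subseteq W\setminus H\}\ \ge 0 .$$

The following is proved in Section 5.

**Lemma 4.** *There is an integer $\alpha=m^{o(1)}$ with this property. Given an integral independent $x$, a set $W$, and a rational $\theta\in(0,k]$ of $O(\log m)$ bits, one can find deterministically, in time $\operatorname{vol}(W)\,m^{o(1)}$, a set $H\subseteq W$ with*

$$\operatorname{def}(H)=0,\qquad |H|\le\alpha\,\theta\operatorname{vol}(W)/k .$$

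Later insertions may make the deficiency positive again. The next lemma limits how much repair can ever be needed.

**Lemma 5.** *Fix $\theta$. Suppose that $G$, $W$ and the independent vector $x$ grow over time, with $\operatorname{vol}(W)\le\mu$. Suppose that at certain moments $H$ is enlarged. Then the decreases of $\operatorname{def}(H)$ at these moments add up to at most $\theta\mu$.*

*Proof.* Let $H_{i-1}$ become $H_i$ at moment $i$, and let $W_i$, $x_i$, $\operatorname{vol}_i$ be the data at that moment. On the subsets of the final $W$ define

$$g_i(X)=\theta\operatorname{vol}_i(X\cap W_i)-k|X|+x_i(E[X\cap W_i]).$$

This function is supermodular. Its maximum over the sets avoiding $H$ is the deficiency $\operatorname{def}_i(H)$ at moment $i$. Let $g_*$ and $\operatorname{def}_*$ refer to the last moment. Then $g_*-g_i$ is nondecreasing.

Let $X$ attain $\operatorname{def}_i(H_{i-1})$ and let $Y$ attain $\operatorname{def}_*(H_i)$. The set $X\cup Y$ avoids $H_{i-1}$, and $X\cap Y$ avoids $H_i$. Hence

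$$\begin{aligned}\operatorname{def}_*(H_{i-1})-\operatorname{def}_*(H_i)&\ge g_*(X\cup Y)-g_*(Y)\ \ge\ g_i(X\cup Y)-g_i(Y)\\&\ge g_i(X)-g_i(X\cap Y)\ \ge\ \operatorname{def}_i(H_{i-1})-\operatorname{def}_i(H_i).\end{aligned}$$

The left-hand sides telescope to at most $\operatorname{def}_*(\emptyset)\le\theta\mu$. □

## 3. The Algorithm

We keep a partition of $V$ into *classes*, and merge classes whenever a tight set is discovered. The discovery is done by a recursive structure that we call a monitor.

### 3.1. A set system

Put $t=\lceil\log n\rceil$ and $C=8tB\alpha$. Let $q$ be a prime between $16tCB$ and $32tCB$, and put

$$K=\lfloor q/t\rfloor,\qquad \tau=Kq/2\ \ge\ q^2/(4t).$$

All these numbers are $m^{o(1)}$. Assign distinct polynomials $p_v$ over $\mathbb F_q$, of degree less than $t$, to the vertices. Let

$$\Gamma(v)=\{(a,p_v(a)):a\in\mathbb F_q\}\subseteq\mathbb F_q^2 .$$

Two of these sets share fewer than $t$ points. So any $K$ of them cover at least $Kq-K^2t/2\ge\tau$ points. Therefore

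$$\text{a set of fewer than }\tau\text{ points contains }\Gamma(v)\text{ for fewer than }K\text{ vertices }v. \tag{3}$$

### 3.2. Monitors

A *monitor* has a fixed size bound $\mu$ and a growing vertex set $W$ with $\operatorname{vol}(W)\le\mu$. Its task is to ensure that every tight subset of $W$ lies in one class. If $\mu<2$ there is nothing to do.

Otherwise it has levels $j=1,\dots,J$, where $J=\lfloor\log\mu\rfloor+1$. Level $j$ has a parameter

$$\theta_j=k/(2^jC)$$

and a growing set of hubs $H_j\subseteq W$, initially empty. We set $H_0=W$. The *roots* of level $j$ are the elements of $H_{j-1}\setminus H_j$. An *epoch* of the level is a period during which $H_j$ does not change. In an epoch the level maintains the following objects.

*Signatures.* For each $i\in\mathbb F_q^2$, let $A_i$ be the set of roots $r$ with $i\in\Gamma(r)$. We maintain the closure $D_i$ of $A_i$ in $W\setminus H_j$. The *signature* of $v\in W\setminus H_j$ is $\{i:v\in D_i\}$. By Lemma 2 it only grows during the epoch, and the signature of a root $r$ contains $\Gamma(r)$. A vertex is *heavy* if its signature has at least $\tau$ elements, and *light* otherwise.

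*Clusters.* The *cluster* of a root $r$ consists of the vertices that, at some time in the epoch while $r$ was a root, were light and had the same signature as $r$. If it is nonempty it contains $r$, and we maintain the closure of $\{r\}$ in it. Every vertex that enters this closure has its class merged with the class of $r$.

*A child.* The heavy vertices form the vertex set of another monitor, with size bound $\mu/B$.

The epoch ends as soon as the heavy vertices have volume greater than $\mu/B$. We then discard the objects above, apply Lemma 4 to $W\setminus H_j$ with $\theta_j$, add the resulting vertices to $H_j$, and rebuild the objects. The other levels are not rebuilt; level $j+1$ merely receives new roots.

After any change we *update* the affected monitors, parents before children and levels in increasing order. At each level we first bring the closures $D_i$ up to date. Next we test whether the epoch ends. Only then do we extend the clusters and pass the new heavy vertices to the child. So a monitor is never updated with its size bound violated.

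**Lemma 6.** *Each level has at most $8tB$ epochs, and $|H_j|\le\mu/2^j$. In particular $H_J=\emptyset$.*

*Proof.* We use induction on $j$, starting from $|H_0|\le\mu$. Write $\theta=\theta_j$. There are at most $2\mu/2^j$ roots, and each belongs to $q$ of the sets $A_i$. By Lemma 2,

$$\sum_i f(D_i)\le 2qk\mu/2^j=2qC\theta\mu .$$

Also $\theta\operatorname{vol}(D_i)\le f(D_i)+\operatorname{def}(H_j)$. Each heavy vertex lies in at least $\tau$ of the $q^2$ closures. So the volume of the heavy vertices is at most

$$\frac{2qC\mu+q^2\operatorname{def}(H_j)/\theta}{\tau}\ \le\ \frac{\mu}{2B}+\frac{4t\operatorname{def}(H_j)}{\theta}.$$

Thus an epoch can end only when $\operatorname{def}(H_j)>\theta\mu/(8tB)$. The new hubs reduce the deficiency to zero. By Lemma 5 this happens fewer than $8tB$ times. Each time at most $\alpha\theta\mu/k=\alpha\mu/(2^jC)$ hubs are added, and $C=8tB\alpha$. □

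**Lemma 7.** *After an update, every tight subset of $W$ lies in one class. This remains true if $x$ is increased to another independent vector without changing any of the maintained closures.*

*Proof.* We use induction on the size bound. Let $S\subseteq W$ be tight, and let $j$ be the largest index such that $S$ meets $H_{j-1}$. Since $H_J=\emptyset$, we have $1\le j\le J$. So $S\subseteq W\setminus H_j$, and $S$ contains a root $r$ of level $j$.

By Lemma 2b), all vertices of $S$ have the same signature at this level. If they are heavy, the claim follows from the child. If they are light, $S$ lies in the cluster of $r$. By Lemma 2b) again, $S$ then lies in the closure of $\{r\}$ in that cluster, and hence in the class of $r$.

The argument uses the weights only through Lemma 2b). This proves the second statement. □

### 3.3. Inserting an edge

The complete procedure is below.

**Algorithm A**

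- **Step 0.** Let the classes be the singletons. Create a monitor with vertex set $V$ and size bound $n+2m$, and update it.
- **Step 1.** Receive an edge $e$ and set $x(e)\leftarrow0$. Add $e$ to every closure structure whose vertex set contains both ends. Update the monitors.
- **Step 2.** If $x(e)=u(e)$, or if the ends of $e$ are in the same class, output $x(e)$ and go to Step 1.
- **Step 3.** Let $z$ be the minimum of $u(e)-x(e)$ and of the values $\operatorname{step}(e)$ in all structures containing $e$. Raise $x(e)$ by $z$ in all of them. Update the monitors and go to Step 2.

**Lemma 8.** *Whenever Step 2 is reached, $x$ is independent and the classes are the maximal tight sets. The value output for $e$ is the largest one that keeps $x$ independent.*

*Proof.* As long as $x$ is independent, Lemma 2a) shows that we merge only along tight sets. So by Lemma 1 every class is tight, and by Lemma 7 the classes are the maximal tight sets.

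It remains to check that Step 3 preserves independence. Suppose that $x$ is independent after a raise by an integer $i$ with $0\le i<z$. This raise changes no closure. By Lemma 7 no tight set contains both ends of $e$. So $f(S)\ge k+1$ for every $S\supseteq e$, and a raise by $i+1$ is also allowed. Induction gives the claim for $z$.

Finally, Step 2 stops only when $x(e)=u(e)$ or $e$ lies inside a tight set. □

## 4. Maintaining a closure

This section proves Lemma 3. The tool is the fully dynamic minimum ratio cycle structure of [Chen et al., 2024, Section 3]. We state it for gradients equal to minus the lengths. As in that paper, numbers have polylogarithmically many bits.

**Theorem 9.** [Chen et al., 2024]. *Consider a digraph of size $O(M)$ with a flow $\xi$ and positive lengths $\ell_a$, where $|\log\ell_a|\le\log^{O(1)}M$. There is $\kappa=M^{-o(1)}$ such that, for a given $\varepsilon\in(0,1)$ with $1/\varepsilon=M^{o(1)}$, a deterministic structure can be initialized in time $M^{1+o(1)}$ and supports the following in amortized time $M^{o(1)}$.*

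- *Insert an arc, change a length, or read or change the flow on an arc.*
- *Either certify that $\sum\ell_az_a\le\frac12\sum\ell_a|z_a|$ for every circulation $z$, or add to $\xi$ a circulation $z$ with $\sum\ell_a|z_a|\le\varepsilon$ and $\sum\ell_az_a\ge\kappa\varepsilon$. In the second case, report the arcs $a$ whose flow has moved by more than $\varepsilon/\ell_a$ since they were last reported or updated.*

### 4.1. The network

Represent each element of $A$ by a loop of weight $k$, loaded by repeated raises. Below, loops count as edges. Raises of edges inside $D$ are ignored. Let $w$ denote the weights that were not ignored, and put

$$F(X)=k|X|-w(E[X]).$$

We shall keep $F\ge0$, and $D$ will be the largest set with $F(D)=0$. All ignored weight lies inside this set, so it is the closure.

The network has a node $o$, a node for each vertex, and a node for each edge. Its arcs are $(o,v)$ for every vertex $v$, and $(e,v)$ for every end $v$ of $e$. Let $M$ bound the final number of arcs. By restarting when the size doubles we may assume that $M$ is known, and that all vertices are present from the start as isolated vertices. We also take $M\ge B$. Then $k\le 2^{O(\log^2M)}$, as Theorem 9 requires, at the cost of a factor $m^{o(1)}$.

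Put $\zeta=M^{-3}$ and $\eta=M^{-5}$. We keep a positive flow $\xi$ in which each vertex receives $k+\zeta$, and each edge node sends $w(e)+\eta|e|$. Here $|e|$ is the number of ends of $e$. The flow on $(o,v)$ is the *slack* of $v$.

Let $\hat F(X)$ be the flow on the arcs into $X$ whose tail is $o$ or an edge not contained in $X$. Then

$$\hat F(X)=F(X)+\zeta|X|-\eta\sum_{e\subseteq X}|e|,$$

and so

$$F(X)+\zeta|X|/2\ \le\ \hat F(X)\ \le\ F(X)+M^{-2}. \tag{4}$$

We use the nonnegative potential

$$\Psi=\sum_a\Big(\log_e\frac{k+1}{\xi_a}+\frac{\eta}{\xi_a}\Big).$$

Its partial derivatives are $-\ell(\xi_a)$, where $\ell(\xi)=1/\xi+\eta/\xi^2$. Apply Theorem 9 with lengths $\ell_a=\ell(\xi_a)$, refreshed whenever an arc is reported or changed, and with $\varepsilon$ a small constant multiple of $\kappa$.

Between refreshes, and during one augmentation, each $\xi_a$ changes by a factor $1\pm O(\varepsilon)$. So an augmentation keeps $\xi$ positive, and lowers $\Psi$ by at least $\kappa\varepsilon-O(\varepsilon^2)\ge\kappa\varepsilon/2$.

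To *center* the flow is to augment until the certificate is returned. The certificate says that there is no negative cycle when an arc costs $-\ell_a/2$ forward and $3\ell_a/2$ backward. Hence there are node values $y$, with $y_o=0$, such that

$$\ell(\xi_a)/3\ \le\ y_{\mathrm{head}(a)}-y_{\mathrm{tail}(a)}\ \le\ 2\ell(\xi_a)\qquad\text{for every arc }a. \tag{5}$$

Let $\omega(v)$ be the final number of arcs entering $v$; this is used only in the analysis. For $\theta>0$, let $Z_\theta$ be a maximizer of $\theta\omega(X)-\hat F(X)$. Put $c_0=48(1+\log M)$.

**Lemma 10.** *If the flow is centered and $\theta\ge2\eta$, every vertex outside $Z_\theta$ has slack at least $\theta/c_0$.*

*Proof.* For $h\ge0$ let $Y_h=\{v\notin Z_\theta:y_v>h\}$. By the choice of $Z_\theta$,

$$\theta\omega(Y_h)\le\hat F(Z_\theta\cup Y_h)-\hat F(Z_\theta).$$

The right side is at most the flow on the arcs into $Y_h$ whose tail is $o$, or is an edge with an end $v'\notin Z_\theta\cup Y_h$. Every such tail has $y\le h$, since $y_e<y_{v'}$ by (5).

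The arcs with $\xi_a<\eta$ contribute at most $\eta\,\omega(Y_h)$. For any other arc, (5) gives $\xi_a(y_{\mathrm{head}(a)}-y_{\mathrm{tail}(a)})\le4$. Such an arc contributes only when $y_{\mathrm{tail}(a)}\le h<y_{\mathrm{head}(a)}$. Integrating over an interval $[h,h+16/\theta]$ we obtain

$$\frac\theta2\cdot\frac{16}{\theta}\;\omega(Y_{h+16/\theta})\le4\,\omega(Y_h).$$

So $\omega(Y_h)$ is halved on each such interval. Since $\omega(Y_0)\le M$, we get $y_v\le16(1+\log M)/\theta$ outside $Z_\theta$. By (5) the slack of $v$ is at least $1/(3y_v)$. □

We record two consequences, for a centered flow with $F\ge0$.

First take $\theta=M^{-4}/4$. By (4), $Z_\theta=\emptyset$. So every slack is at least $M^{-4}/(4c_0)$, which exceeds $10\eta$.

Next suppose that $w$ is integral, and take $\theta=1/(2M)$. Then $F(Z_\theta)\le\hat F(Z_\theta)\le1/2$, so $F(Z_\theta)=0$ and $Z_\theta\subseteq D$. Thus the slacks outside $D$ are at least $1/(2Mc_0)$. By (4), the slacks inside $D$ are at most $M^{-2}$. Because of this gap, $D$ is maintained by inspecting only the arcs that are reported or changed.

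### 4.2. The operations

To insert an edge $e$, move $\eta$ units from $(o,v)$ to the new arc $(e,v)$ at each end $v$, and center.

For $e\not\subseteq D$, let $\sigma$ be the largest slack at an end of $e$, and define

$$\operatorname{step}(e)=\max\{1,\lfloor\sigma/2\rfloor\}.$$

Every $X\supseteq e$ has $F(X)\ge1$, and $F(X)\ge\sigma-M^{-2}$ by (4). Hence $F(X)\ge\operatorname{step}(e)$. So an allowed raise preserves $F\ge0$, and a raise that is not full leaves $D$ unchanged.

A raise is carried out by *pushes*. Take the end $v$ of $e$ with the largest current slack $\sigma$. Move from $(o,v)$ to $(e,v)$ the smaller of $\sigma/2$ and the amount still to be added. Then center, and repeat.

Call a push *large* if it moves at least $\sigma/4$. Every push of a raise is large, except possibly the last. A full raise starts with a large push.

*Proof of Lemma 3.* For a large push, let $\theta$ be the power of two with $\theta/(2c_0)\le\sigma<\theta/c_0$. There are $O(\log m)$ possible values of $\theta$, all at least $2\eta$. By Lemma 10, all ends of $e$ are in $Z_\theta$. So the push increases

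$$\max_X\ \big(\theta\omega(X)-\hat F(X)\big)$$

by at least $\theta/(8c_0)$. This maximum never decreases, and it lies in $[0,\theta M]$. Hence there are $O(M\log^2m)$ large pushes, and at most that many full raises.

A push increases $\Psi$ by $O(1)$, and an insertion increases it by $O(\log m)$. So the number of augmentations is $(M+b)m^{o(1)}$. In our application $b\le m^{O(1)}$. Then $\Psi\le m^{O(1)}$ at all times, and therefore $\xi_a\ge m^{-O(1)}$. Thus the lengths stay in the range allowed by Theorem 9. □

## 5. Finding hubs

This section proves Lemma 4. We first pass to a digraph, a standard device (see [Gabow, 1998]).

Since $x(E[X])\le k|X|$ for all $X$, one maximum flow splits the weight of each edge of $G[W]$ between its ends, so that no vertex gets more than $k$. For an edge $vv'$, create an arc $(v',v)$ whose capacity is the share of $v$, and likewise an arc $(v,v')$. Add a source $s$, with arcs $(s,v)$ that bring the capacity entering each vertex up to $k$. The capacity $\rho(X)$ entering a nonempty set $X\subseteq W$ is then

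$$\rho(X)=f(X)\ge k. \tag{6}$$

A flow has *congestion* $\lambda$ if it respects $\lambda$ times the capacities. For nonnegative vectors $a$ and $b$ on $W$, we say that $a$ *ships into* $b$ if some flow takes exactly $a(v)$ from each $v$, and delivers at most $b(v)$ to each $v$. By path decomposition this is inherited by vectors below $a$. It is also transitive, with the congestions adding up.

### 5.1. A decomposition

We use the cut player of [Khandekar et al., 2007], in the deterministic form of [Chuzhoy et al., 2020].

**Theorem 11.** [Chuzhoy et al., 2020]. *For a set of $N$ points, $N$ even, there is a deterministic strategy with running time $N^{1+o(1)}$ for the following game. In each of $O(\log N)$ rounds it divides the points into equal halves, and receives an arbitrary perfect matching between them. At the end, the union of the matchings has at least $N^{-o(1)}|X|$ edges leaving any set $X$ with $|X|\le N/2$.*

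Given an ordered partition of $W$, an arc from a later part to an earlier one is called *backward*.

**Lemma 12.** *There is $\beta=m^{o(1)}$ such that, given $\nu\ge0$ on $W$ with $\nu(W)\ge1$, one can find in time $\operatorname{vol}(W)m^{o(1)}$ an ordered partition of $W$ and a vector $0\le\pi\le\nu$ satisfying the following.*

a) *The capacity of the backward arcs plus $\nu(W)-\pi(W)$ is at most $\nu(W)/B$.*

b) *If $a,b\le\pi$ are supported on one part $Q$ and $a(Q)=b(Q)$, then $a$ ships into $b$ inside $Q$ with congestion $\beta$.*

*Proof.* Let $\gamma=\lceil4B(1+\log(4Bm))\rceil$ and $\epsilon=1/(130BT)$, where $T=m^{o(1)}$ is specified below. We process sets $Q$ recursively, starting from $W$. If $\nu(Q)\le\nu(W)/(4Bm)$, then $Q$ becomes a part, with $\pi=0$ on it.

Otherwise let $M$ be one plus the number of vertices and arcs inside $Q$. Let $w$ be the power of two with $\epsilon\nu(Q)/(2M)<w\le\epsilon\nu(Q)/M$. Place $\lfloor\nu(v)/w\rfloor$ tokens at each $v\in Q$, and drop one if their number is odd. Their number $N$ satisfies $M/(2\epsilon)\le N\le2M/\epsilon\le m^2$.

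Play the game of Theorem 11 on the tokens. Given the two halves, compute inside $Q$ an integral maximum flow from each half to the other. Each token supplies or absorbs one unit, and an arc of capacity $c$ gets capacity $\lfloor\gamma c/w\rfloor$.

*Splitting.* Suppose that one of these flows has value less than $N/2-M$. Let $X$ be the source side of a minimum cut. The rounded capacity leaving $X$, plus $M$, is less than the number of tokens on either side. So the true capacity from $X$ to $Q\setminus X$ is at most $\min\{\nu(X),\nu(Q\setminus X)\}/\gamma$. Also both sides have measure at least $Mw\ge\epsilon\nu(Q)/2$. We place $Q\setminus X$ before $X$, and process both.

The recursion has depth $m^{o(1)}$. A vertex is on the lighter side at most $1+\log(4Bm)$ times. Hence the backward arcs have total capacity at most $\nu(W)/(4B)$.

*Finishing.* Otherwise each flow matches all but at most $M$ tokens of a half. The matched pairs are found by path decomposition with dynamic trees [Sleator and Tarjan, 1983]. Complete both directed matchings with *fake* arcs, and answer the cut player with the first of them.

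If the game finishes, after $R$ rounds, we have a digraph on the tokens with all in-degrees and out-degrees equal to $R$. At most $2RM$ of its arcs are fake. Let $P$ be its doubly stochastic walk matrix. Theorem 11 and Cheeger's inequality for $(P+P^{\top})/2$ give $z^{\top}Pz\le(1-m^{-o(1)})\|z\|^2$ for all $z$ orthogonal to the all-ones vector. Moreover

$$\|(z+Pz)/2\|^2\le(\|z\|^2+z^{\top}Pz)/2,$$

and the same holds for $P^{\top}$. So there is $T=m^{o(1)}$, valid for all $N\le m^2$, such that the lazy walk of $T$ steps ends within total variation distance $1/8$ of uniform. This holds from any start, forward or backward.

Call a token *good* if both of its walks use a fake arc with probability at most $1/8$. These probabilities are computed by $T$ passes over the arcs. From a uniform start, each is at most $2MT/N\le4\epsilon T$. So at most $64\epsilon TN$ tokens are not good. Make $Q$ a part, and let $\pi(v)$ be $w$ times the number of good tokens at $v$. Then

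$$\nu(Q)-\pi(Q)\le(1+64T)\epsilon\,\nu(Q)\le\nu(Q)/(2B).$$

The parts with $\pi=0$ from the first rule lose at most $\nu(W)/(4B)$ in total. This proves a).

For b), take two good tokens. Consider the forward walks from the first and the backward walks from the second, keeping only those without fake arcs. Each endpoint distribution overlaps the uniform one in mass at least $3/4$, so they overlap each other in mass at least $1/2$. This gives a unit flow between the two tokens that loads each arc by at most twice its expected use in the two walks.

Summed over all starting tokens, the expected use of an arc is at most $T$ in each direction. Now spread $a$ and $b$ over the good tokens, at most $w$ on each, and pair them arbitrarily. The load on each real arc is at most $4Tw$. An original arc of capacity $c$ lies on the paths of at most $2R\gamma c/w$ real arcs. So the congestion is at most $8RT\gamma=m^{o(1)}$. □

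### 5.2. A hierarchy

Let $\nu_0(v)=k$ for all $v\in W$. While $\nu_{i-1}(W)>k$, apply Lemma 12 to $\nu_{i-1}$. This gives an ordered partition, whose members are the *parts of rank $i$*, and a vector $\pi_i$. Define

$$\nu_i(v)=\nu_{i-1}(v)-\pi_i(v)+(\text{capacity of the backward arcs of rank }i\text{ entering }v).$$

Then $\nu_i(W)\le\nu_{i-1}(W)/B$. So $\nu_L(W)\le k$ for some $L=O(\sqrt{\log m})$. All numbers have $O(\log m)$ bits, since each token size $w$ is a power of two that is at least $m^{-O(1)}$.

For the analysis, add a *star* for every part $Q$ of every rank $i$. This is a new node, joined to each $v\in Q$ in both directions by arcs of capacity $\pi_i(v)$. By Lemma 12b), a flow of congestion $\lambda$ that uses stars can be replaced by one of congestion $\lambda(1+L\beta)$ without them.

We say that a flow is *within $Z$* if it uses only original arcs with both ends in $Z$, and star arcs incident with $Z$. Flows within disjoint sets use disjoint arcs.

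**Lemma 13.** *Let $0\le i\le L$, let $\emptyset\ne Z\subseteq W$, and let $d\ge0$ be a vector on $Z$ with*

$$d(Z)\ge6^i\big(\rho(Z)+\nu_i(Z)\big). \tag{7}$$

*In time $\operatorname{vol}(Z)m^{o(1)}$ one can find $h\ge0$ on $Z$, with at most $d(Z)/k$ nonzero entries and $h(Z)\ge d(Z)/4^i$, that ships into $d$ within $Z$ with congestion $2\cdot6^i$.*

*Proof.* If $i=0$, then $d(Z)\ge k|Z|$ and we take $h=d$. Let $i\ge1$ and put $\lambda=6^i/2$.

*Moving the demand.* Let $P_1,\dots,P_p$ be the nonempty intersections of $Z$ with the parts of rank $i$, in order. For $v\in P_j$, let $a(v)$ be the capacity entering $v$ from $P_1\cup\dots\cup P_{j-1}$. Let $b(v)$ be $\nu_i(v)$ plus the capacity entering $v$ from outside $Z$.

For $j=p,\dots,1$, compute a maximum flow of congestion $\lambda$ inside $P_j$, from supplies $\lambda(a+b)$ to the current demand on $P_j$. Let $Z_j\subseteq P_j$ be the sink side of a minimum cut. The demand on $Z_j$ is retained in full, and we call it $d^*$.

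The demand on $P_j\setminus Z_j$ is completely served by paths of the flow. Whatever these paths draw from $\lambda a$ is carried back along the corresponding arcs, and added to the demand at their tails. Whatever they draw from $\lambda b$ is written off.

By (7), at most $\lambda b(Z)\le d(Z)/2$ is written off. So, with $t_j=d^*(Z_j)$,

$$d(Z)/2\le\sum_jt_j\le d(Z),$$

and $d^*$ ships into $d$ within $Z$ with congestion $\lambda$.

The supplies in $Z_j$ and the arcs from $P_j\setminus Z_j$ to $Z_j$ are saturated, and their flow is absorbed in $Z_j$. By the definition of $\nu_i$ this gives

$$\lambda\big(\rho(Z_j)+\nu_{i-1}(Z_j)-\pi_i(Z_j)\big)\le t_j. \tag{8}$$

In particular $t_j\ge k$ if $Z_j\ne\emptyset$, by (6).

*Serving one set.* For each nonempty $Z_j$ we find $h_j$ on $Z_j$ that ships into $d^*$ within $Z_j$, has at most $t_j/k$ nonzero entries, and has total at least $t_j/(2\cdot4^{i-1})$. Compute a maximum flow of congestion $\lambda$ inside $Z_j$, from supplies $\lambda\pi_i$ to $d^*$. There are two cases.

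- **Case 1: its value is less than $t_j/2$.** Let $X$ be the sink side of a minimum cut. Then $d^*(X)>t_j/2$. Also $\lambda\pi_i(X)$ plus $\lambda$ times the capacity from $Z_j\setminus X$ to $X$ is less than $t_j/2$. With (8) we get
$$\lambda\big(\rho(X)+\nu_{i-1}(X)\big)<3t_j/2<3d^*(X).$$
Since $\lambda=3\cdot6^{i-1}$, condition (7) holds for $i-1$, the set $X$, and the restriction of $d^*$. The recursive call gives $h_j$.

- **Case 2: its value is at least $t_j/2$.** Then $t'=\lambda\pi_i(Z_j)\ge t_j/2$. By (8),
$$\lambda\big(\rho(Z_j)+\nu_{i-1}(Z_j)\big)\le t_j+t'\le3t'.$$
So we may make the recursive call on $Z_j$ with the demand $\lambda\pi_i$. It returns a vector with at most $t'/k$ nonzero entries and total at least $t'/4^{i-1}$.

  Keep its $\lfloor t_j/k\rfloor$ largest entries. Since $\lfloor t_j/k\rfloor\ge t_j/(2k)$ and $t'\ge t_j/2$, their sum is at least $t_j/(2\cdot4^{i-1})$. Decrease them until equality holds, and call the result $h_j$.

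  This vector ships into $\lambda\pi_i$ on $Z_j$, and its total is at most $t_j/2$. What arrives can therefore be sent through the star of rank $i$ to the sources of the maximum flow just computed, and along that flow into $d^*$.

Let $h=\sum_jh_j$. The bounds on its total and on its support follow by addition. The sets $Z_j$ are disjoint, so the congestion is at most $2\cdot6^{i-1}+3\lambda\le2\cdot6^i$. At each depth of the recursion the sets are disjoint, and we compute two maximum flows per set $P_j$. This gives the time bound. □

### 5.3. Proof of Lemma 4

Put

$$\lambda_0=\lceil 2\cdot6^L(1+L\beta)\rceil,\qquad I=\lceil8\cdot4^L\log m\rceil,\qquad\lambda_1=I\lambda_0+1,$$

where $L$ and $\beta$ are taken at their upper bounds, which depend only on $m$. These numbers are $m^{o(1)}$. Start with $H=\emptyset$ and the demand $d=\lambda_1\theta\operatorname{vol}$, whose total is at most $km^2$. While $d(W)>k$, perform the following round.

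Compute a maximum flow from $s$ to $d$ with congestion $2\cdot6^L$. Suppose that its value is less than $d(W)/2$. Then the sink side $Z$ of a minimum cut satisfies

$$d(Z)>d(W)/2>2\cdot6^L\rho(Z)\ge6^L\big(\rho(Z)+\nu_L(Z)\big),$$

because $\nu_L(W)\le k\le\rho(Z)$. In this case apply Lemma 13 to $Z$, and add the support of $h$ to $H$.

In either case, a flow of congestion $\lambda_0$ from $H\cup\{s\}$ can now deliver at least $d(W)/(2\cdot4^L)$ without using stars. Compute a maximum such flow, and subtract what it delivers from $d$.

There are at most $I$ rounds. Each adds at most $\lambda_1\theta\operatorname{vol}(W)/k$ hubs, so we can take $\alpha=I\lambda_1$.

Finally let $X\subseteq W\setminus H$ be nonempty. Each round delivers at most $\lambda_0\rho(X)$ to $X$. The demand left at the end is at most $k\le\rho(X)$. Hence

$$\lambda_1\theta\operatorname{vol}(X)\le(I\lambda_0+1)\rho(X)=\lambda_1f(X),$$

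that is, $\operatorname{def}(H)=0$. □

## 6. Complexity analysis

### 6.1. Insertions

**Lemma 14.** *The size bounds of all monitors ever created add up to $m^{1+o(1)}$. At any time a vertex belongs to $m^{o(1)}$ closure structures.*

*Proof.* Let $J_0=O(\log m)$ be the number of levels of the first monitor. Size bounds drop by a factor $B$ from parent to child, so the recursion has depth $O(\sqrt{\log m})$.

By Lemma 6, a monitor of size $\mu$ creates at most $8tBJ_0$ children, each of size $\mu/B$. So the total size grows by a factor of at most $8tJ_0$ per generation. The first statement follows from

$$(8tJ_0)^{O(\sqrt{\log m})}=m^{o(1)}.$$

A monitor has at most $J_0$ children at a time, so only $m^{o(1)}$ monitors exist simultaneously. In one epoch of one level, a vertex $v$ belongs to at most $q^2$ structures for the sets $D_i$. If $v$ joins the cluster of $r$, then $\Gamma(r)$ is contained in the last signature that $v$ has while it is light. By (3), $v$ joins fewer than $K$ clusters. □

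**Theorem 15.** *Let $k$ and $m\ge n$ be given. Suppose that at most $m$ edges arrive online, and that $k$ and the capacities are integers bounded by $m^{O(1)}$. After each insertion, Algorithm A has a maximum union $x$ of $k$ forests with $x\le u$, the optimal value of (1), and the coarsest optimal partition. The algorithm is deterministic, never revises a value it has output, and takes total time $m^{1+o(1)}$.*

*Proof.* Correctness follows from Lemmas 1 and 8.

Consider one epoch of a monitor of size $\mu$. Its closure structures have total volume at most $(q^2+K)\mu$, and there is at most one call to Lemma 4. To form the clusters, keep the light vertices in a search tree indexed by signature. Each signature changes at most $q^2$ times. After a change, a vertex is compared with the fewer than $K$ roots that share its new signature. A root also scans the vertices with its new signature, and all of these belong to its cluster. This work is $\mu\,m^{o(1)}$.

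By Lemmas 6 and 14, the total of this work over all epochs is $m^{1+o(1)}$. So is the total volume of all closure structures. By Lemma 3 there are $m^{1+o(1)}$ full raises.

Every execution of Step 3 either gives $x(e)=u(e)$ or makes a full raise in some structure. So Step 3 is executed $m^{1+o(1)}$ times. Each execution involves $m^{o(1)}$ structures. The raises that are not full, including those used for loading, therefore number $m^{1+o(1)}$. Lemma 3 now bounds the time spent in the closure structures.

The classes are stored explicitly, by relabeling the smaller class at each merge. This takes $O(n\log n)$ time. □

The strength is at least $k$ exactly when there is a single class. The network decomposes into $k$ forests exactly when $x=u$. So both thresholds are detected at the insertion that crosses them. We also obtain the following.

**Corollary 16.** *Under the same assumptions on $k$ and $u$, and for arbitrary nonnegative costs, an integral optimal solution of the reinforcement problem can be found, or infeasibility established, in deterministic time $m^{1+o(1)}$. The costs are used only to sort the edges.*

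*Proof.* Lemma 1 is valid for real capacities. Applied with a solution of (2) in place of $u$, it shows that this solution dominates an independent vector of total $k(n-1)$. Conversely, every independent vector of that total satisfies (2). So we need a minimum cost base of the polymatroid, and (2) is infeasible if the bases have a smaller total. Inserting the edges in order of cost is the greedy algorithm of [Edmonds, 1970]. □

### 6.2. Deletions

The online matrix-vector conjecture implies that the following task needs time $N^{3-o(1)}$ [Henzinger et al., 2015]. One is given a Boolean $N\times N$ matrix $A$, and then $N$ pairs $(a,b)$ of Boolean vectors. For each pair one must decide whether $a^{\top}Ab=0$ before seeing the next.

**Theorem 17.** *Assume this conjecture, and let $\epsilon>0$. Suppose that edges can be both inserted and deleted. Then no algorithm processes updates, and answers whether two vertices are in the same part of the coarsest optimal partition, in amortized time $O(m^{1/2-\epsilon})$ per operation. This holds for $k\le n$.*

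*Proof.* Let $k=N+1$. Take vertices $h,\ l_1,\dots,l_N,\ r_1,\dots,r_N,\ z$, in this order, with capacities

$$u(l_ir_j)=A_{ij},\qquad u(r_jz)=b_j,$$

$$u(hl_i)=k-a_i,\qquad u(hr_j)=k-\sum_iA_{ij},\qquad u(hz)=k-\sum_jb_j .$$

Direct every edge toward its later end. Add a source $s$, with an arc of capacity $k$ to $h$ and an arc of capacity $a_i$ to each $l_i$.

Every vertex is now entered by capacity $k$. So for $x=u$, the value $f(X)$ is the capacity entering $X$. The digraph is acyclic, hence $f(X)\ge k$ for all nonempty $X$, and $u$ is independent.

A set containing $h$ is tight exactly when $(s,h)$ is the only arc of positive capacity entering it. Thus $h$ and $z$ lie in a common tight set if and only if every path of such arcs from $s$ to $z$ passes through $h$. This is equivalent to $a^{\top}Ab=0$.

The graph has $O(N^2)$ edges, and each new pair requires $O(N)$ updates. By Lemma 1, the assumed algorithm would solve the task in time $O(N^{3-2\epsilon})$. □
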